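\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}

\def\R{{\mathbb{R}}}
\def\T{{\rm T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Normality of Pontryagin's Maximum Principle for
Single-Input LTI Steering Problems with Linear Cost and Real Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control satisfies Pontryagin's maximum principle in ``normal''
form when the multiplier of the cost can be taken equal to one. Tits, Absil
and Tits recently established normality for steering problems on $[0,1]$
with a bounded scalar control and linear time-invariant (LTI) dynamics and
cost integrand, when the state matrix $A$ has only real eigenvalues. This
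note gives a short, self-contained proof, valid for every interval of
control values and without any controllability assumption. An abnormal
multiplier is turned into a normal one by a single Hermite interpolation.
The same proof applies, in every dimension, when the eigenvalues of $A$ have
imaginary parts in $(-\pi,\pi)$. A $2\times2$ example shows that this open
interval cannot be replaced by its closure.
\end{abstract}

\begin{keywords}
optimal control, maximum principle, normality, steering problems, Hermite
interpolation
\end{keywords}

\section{Introduction}

When the terminal state of an optimal control problem is constrained,
Pontryagin's maximum principle (PMP) may hold only with a zero cost
multiplier $p_0^*$. Much of the work on ruling this out concerns problems
with state constraints; see, e.g., \cite{FT,RV}. Problems without such
constraints were recently studied by A.L.~Tits, P.-A.~Absil and
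N.~Tits~\cite{TAT}. As in that paper, PMP is called {\em normal} here when
{\em some} valid choice of multipliers has $p_0^*=1$.

The culminating result of~\cite{TAT} is that PMP is normal for single-input
steering problems with linear time-invariant (LTI) dynamics and cost
integrand, provided the state matrix $A$ has real spectrum. The proof given
there, which appears to be the only one available, reduces normality to a
condition (LTS1) on the contingent cone of the augmented reachable set. That
condition is checked separately for targets in the interior and on the
boundary of the reachable set \cite[Theorems~2 and~4]{TAT}. The argument
relies on Neustadt's theorem, on a reduction to a controllable pair, and on
uniqueness of bang--bang controls. Its core is an eight-step analysis of
sequences of controls whose switching times merge in the limit.

The purpose of this note is to replace all of this with a direct
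construction. Let $q$ be the switching function of an abnormal multiplier.
It has so few zeros that some switching function $s$ with $p_0^*=1$ vanishes
at all of them, multiplicities included. Then $s/q$ is bounded, so for large
$M$ the switching function $s+Mq$ has the sign of $q$ and selects the same
control. Apart from linear algebra and calculus, the only tool needed is the
separation of two convex sets in finite dimension.

The ingredients are classical. The bound on the number of zeros is in
\cite[Part~V]{PS}; see~\cite{ACFT} for its role in linear systems. Solvability
of the interpolation problem is a basic property of extended Chebyshev
systems~\cite{KS}, and for nodes of multiplicity at most two it is the
transposed form of \cite[Lemma~5]{TAT}. Certifying optimality in a moment
problem by Hermite interpolation of the cost goes back to A.A.~Markov;
see~\cite{KS,KN}. Putting a degenerate multiplier to use is in the spirit of
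facial reduction~\cite{BW}. What is contributed here is their combination
into a direct proof of normality.

Section~\ref{sec:background} states the problem and derives PMP for it.
Section~\ref{sec:condition} contains the construction: a zero-counting
condition (ZC) implies normality, and LTS1 as well
(Theorem~\ref{thm:ZC}). In section~\ref{sec:spectrum}, ZC is verified when
the spectrum of $A$ is real, which yields the result of~\cite{TAT}
(Theorem~\ref{thm:real}). It is then verified when the imaginary parts of
the eigenvalues lie in $(-\pi,\pi)$ (Theorem~\ref{thm:complex}), a case
treated in~\cite{TAT} for $2\times2$ matrices. The results of~\cite{TAT} on
nonlinear dynamics or costs are neither used nor reproved.

\smallskip
{\bf Notation.} Column vectors are stacked as $[v;w]$, and $0_k$ is the zero
vector of $\R^k$. The operator $d/dt$ is written $D$. Zeros of functions are
always counted with multiplicity. For $\xi\in S$, the contingent cone
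${\rm CC}(\xi,S)$ is the set of limits of $(\xi_k-\xi)/\epsilon_k$ with
$\xi_k\in S$ and $\epsilon_k\downarrow0$, and ``cl\,co'' stands for closed
convex hull.

\section{Background}
\label{sec:background}

Let $A\in\R^{n\times n}$, $b,a_0,\xi^0,\xi^{\rm f}\in\R^n$ and $b_0\in\R$.
Let $U\subseteq\R$ be an interval, and let $\mathcal U$ be the convex set of
piecewise-continuous $u:[0,1]\to U$ that are right-continuous on $[0,1)$.
For $u\in\mathcal U$, let $x(\cdot;u)$ solve $\dot x=Ax+bu$, $x(0)=\xi^0$.
The {\em steering problem} is
\begin{equation}
\label{eq:P}
\begin{aligned}
\text{minimize}_{u\in\mathcal U}\quad
&c(u):=\int_0^1\bigl(a_0^\T x(t;u)+b_0u(t)\bigr)dt\\
\text{s.t.}\quad&x(1;u)=\xi^{\rm f}.
\end{aligned}
\end{equation}
Throughout, $u^*$ denotes an optimal control. With
$\varphi(t):=e^{(1-t)A}b$, every $u\in\mathcal U$ satisfies
\begin{equation}
\label{eq:endpoint}
x(1;u)-\xi^{\rm f}=\int_0^1\varphi\,(u-u^*)\,dt.
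\end{equation}
The components of $\varphi$ span a space of real-analytic functions,
\[
V:=\{\gamma^\T\varphi:\gamma\in\R^n\},\qquad m:=\dim V.
\]
Working in $V$ rather than in $\R^n$ is what makes controllability
irrelevant.

\begin{definition}
A function $s:[0,1]\to\R$ {\em supports} $u^*$ if
\[
s(t)\,(v-u^*(t))\leq0\qquad\forall v\in U,~\forall t\in[0,1).
\]
\end{definition}

\smallskip
For $p_0^*=1$, the pre-Hamiltonian of~(\ref{eq:P}) is
$p^\T(Ax+bv)-a_0^\T x-b_0v$ and the costate equation is
\begin{equation}
\label{eq:costate}
\dot p=-A^\T p+a_0.
\end{equation}
There is no transversality condition, both endpoints being fixed. The
pre-Hamiltonian is affine in $v$, with slope the {\em switching function}
$s_p:=b^\T p-b_0$. Thus PMP holds at $u^*$ with $p_0^*=1$ exactly when $s_p$
supports $u^*$ for some solution $p$ of~(\ref{eq:costate}).

Fix one solution $\bar p$ and let $\bar s:=s_{\bar p}$, a real-analytic
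function. The general solution is $\bar p(t)+e^{(1-t)A^\T}\gamma$, with
switching function $\bar s+\gamma^\T\varphi$. Hence {\em PMP is normal at
$u^*$ if and only if some element of $\bar s+V$ supports $u^*$.}

If $p$ solves~(\ref{eq:costate}), then
$D(p^\T x)=a_0^\T x+b_0u+s_pu$ along every trajectory. Integrating for $u$
and for $u^*$ and subtracting gives, for all $u\in\mathcal U$,
\begin{equation}
\label{eq:identity}
\begin{aligned}
c(u)-c(u^*)={}&p(1)^\T\bigl(x(1;u)-\xi^{\rm f}\bigr)\\
&-\int_0^1s_p\,(u-u^*)\,dt.
\end{aligned}
\end{equation}

The following is the standard PMP (see, e.g.,~\cite{Lib}) for
problem~(\ref{eq:P}). A proof is included for completeness.

\begin{fact}
\label{fact:PMP}
There exist $p_0^*\in\{0,1\}$ and $q\in V$, not both zero, such that
$p_0^*\bar s+q$ supports $u^*$.
\end{fact}

\begin{proof}
Let $q_1,\ldots,q_m$ be a basis of $V$. The set
\[
S:=\left\{\int_0^1[\bar s;q_1;\ldots;q_m]\,(u-u^*)\,dt:
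u\in\mathcal U\right\}
\]
is convex and contains the origin. It misses the ray
$\{[\epsilon;0_m]:\epsilon>0\}$: a control giving a point of that ray would
be feasible by~(\ref{eq:endpoint}), and would cost $c(u^*)-\epsilon$
by~(\ref{eq:identity}). Separation gives a nonzero
$[p_0^*;\beta]\in\R^{1+m}$ with $[p_0^*;\beta]^\T z\leq p_0^*\epsilon$ for
all $z\in S$ and $\epsilon>0$. Taking $z=0$ shows that $p_0^*\geq0$, so
after scaling $p_0^*\in\{0,1\}$. Setting $q:=\sum_i\beta_iq_i$ and letting
$\epsilon\downarrow0$, we get
\[
\int_0^1(p_0^*\bar s+q)(u-u^*)\,dt\leq0\qquad\forall u\in\mathcal U.
\]
Given $t\in[0,1)$ and $v\in U$, take $u=v$ on $[t,t+\delta)$ and $u=u^*$
elsewhere, divide by $\delta$, and let $\delta\downarrow0$. The claim
follows from right-continuity of $u^*$.
\end{proof}

\section{A Sufficient Condition for Normality}
\label{sec:condition}

Only one property of the dynamics is needed in order to pass from $p_0^*=0$
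to $p_0^*=1$.

\smallskip\noindent
{\bf Condition Zero-Count (ZC):} Every nonzero element of $V$ has fewer than
$m$ zeros in $[0,1]$.

\smallskip
For comparison with~\cite{TAT}, let
$\tilde K:=\{[c(u);x(1;u)]:u\in\mathcal U\}$ be the augmented reachable set
and let $\tilde\xi^*:=[c(u^*);\xi^{\rm f}]$. For problem~(\ref{eq:P}),
Condition LTS1 of that paper says that
${\rm cl\,co\,CC}(\tilde\xi^*,\tilde K)$ contains no vector $[d_0;0_n]$ with
$d_0<0$.

\begin{theorem}
\label{thm:ZC}
Let $u^*$ be optimal for~(\ref{eq:P}) and suppose ZC holds. Then PMP holds
at $u^*$ with $p_0^*=1$. Moreover, LTS1 holds.
\end{theorem}

\begin{proof}
If $p_0^*=1$ in Fact~\ref{fact:PMP}, normality is established. Otherwise,
some nonzero $q\in V$ supports $u^*$.

List the zeros of $q$ in $[0,1]$, each repeated according to its
multiplicity. By ZC the list has fewer than $m$ entries; append copies of
the point $0$ until it has exactly $m$. For a smooth function $g$, let
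$Eg\in\R^m$ collect the values $g(t),g'(t),\ldots,g^{(k-1)}(t)$ at each
point $t$ that occurs exactly $k\geq1$ times in the list. By ZC, the linear
map $E$ is injective on $V$, hence maps $V$ onto $\R^m$. Choose $r\in V$
with $Er=-E\bar s$.

At each zero of $q$ in $[0,1]$, the analytic function $\bar s+r$ vanishes to
at least the same order as $q$. Therefore $\rho:=(\bar s+r)/q$ extends
continuously to $[0,1]$. Let $M:=\max_{[0,1]}|\rho|$. Then
\[
\bar s+r+Mq=(M+\rho)\,q .
\]
The left-hand side lies in $\bar s+V$. The right-hand side supports $u^*$,
because $q$ does and $M+\rho\geq0$. This proves normality.

As for LTS1, let $p^*$ be a solution of~(\ref{eq:costate}) whose switching
function supports $u^*$. By~(\ref{eq:identity}), $\tilde K-\tilde\xi^*$ lies
in the closed half-space $\{[d_0;d]:d_0\geq p^*(1)^\T d\}$, and hence so
does ${\rm cl\,co\,CC}(\tilde\xi^*,\tilde K)$. In that half-space, $d=0_n$
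implies $d_0\geq0$.
\end{proof}

\section{The Spectrum of $A$}
\label{sec:spectrum}

It remains to verify ZC. The map $\gamma\mapsto\gamma^\T\varphi$ takes
$\R^n$ onto $V$, and $D(\gamma^\T\varphi)=(-A^\T\gamma)^\T\varphi$. So $D$
maps $V$ into itself, and its characteristic polynomial $\chi$ on $V$, which
is real and of degree $m$, divides that of $-A$. By the Cayley--Hamilton
theorem, $\chi(D)$ annihilates $V$.

The next lemma is the classical application of Rolle's theorem; see
G.~P\'olya~\cite{Polya}.

\begin{lemma}
\label{lem:Rolle}
If $\chi(D)=(D-\lambda_m)\cdots(D-\lambda_1)$ for some real-analytic
functions $\lambda_i:[0,1]\to\R$, then ZC holds.
\end{lemma}

\begin{proof}
For a nonzero analytic $g$, let $N(g)$ be its number of zeros in $[0,1]$.
Let $h:=(D-\lambda_i)g$ and let $\Lambda$ be a primitive of $\lambda_i$, so
that $D(e^{-\Lambda}g)=e^{-\Lambda}h$. If $h\equiv0$, then $e^{-\Lambda}g$
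is a nonzero constant and $N(g)=0$. If not, Rolle's theorem gives
$N(g)\leq N(h)+1$. Now apply the factors one at a time to a nonzero
$q\in V$. The zero function is reached after at most $m$ factors, so
$N(q)\leq m-1$.
\end{proof}

\subsection{Case of real eigenvalues}

\begin{theorem}
\label{thm:real}
Suppose all eigenvalues of $A$ are real. Then, at every optimal control
for~(\ref{eq:P}), PMP holds with $p_0^*=1$ and LTS1 holds.
\end{theorem}

\begin{proof}
The roots of $\chi$ are real, so Lemma~\ref{lem:Rolle} applies with constant
$\lambda_i$. The claim follows from Theorem~\ref{thm:ZC}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:real} is the normality result announced in the abstract and
conclusion of~\cite{TAT}. It contains \cite[Theorem~4]{TAT}, which gives
LTS1 for real spectrum and a boundary target, assuming $U=[-1,1]$,
controllability of the augmented system, and a rank condition. It also
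contains \cite[Theorem~5]{TAT}, which is worded as an alternative: $u^*$ is
bang--bang or PMP is normal.
\end{remark}

\subsection{Case of non-real eigenvalues}

\begin{theorem}
\label{thm:complex}
Suppose every eigenvalue of $A$ has imaginary part in $(-\pi,\pi)$. Then, at
every optimal control for~(\ref{eq:P}), PMP holds with $p_0^*=1$ and LTS1
holds.
\end{theorem}

\begin{proof}
The operator $\chi(D)$ is a product of real first-order factors and of
factors $(D-\alpha)^2+\omega^2$ with $\alpha\in\R$ and $0<\omega<\pi$. For
such $\omega$, the function $\theta(t):=\omega\tan(\omega(t-\frac12))$ is
analytic on $[0,1]$ and satisfies $\dot\theta-\theta^2=\omega^2$. Hence
\[
(D-\alpha)^2+\omega^2=(D-\alpha-\theta)(D-\alpha+\theta),
\]
and Lemma~\ref{lem:Rolle} and Theorem~\ref{thm:ZC} apply.
\end{proof}

The following example shows that the bound is sharp. Let $n=2$, $U=[-1,1]$,
$b\neq0_2$ and
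\[
A=\begin{bmatrix}\alpha&\omega\\-\omega&\alpha\end{bmatrix},
\qquad\alpha\in\R,\quad\omega\geq\pi.
\]
Then $V$ is spanned by $e^{-\alpha t}\cos\omega t$ and
$q(t):=e^{-\alpha t}\sin\omega t$, so
\begin{equation}
\label{eq:flip}
r(\pi/\omega)=-e^{-\alpha\pi/\omega}\,r(0)\qquad\forall r\in V.
\end{equation}
Take $a_0=0_2$ and $b_0=1$, so that $\bar p\equiv0_2$ gives
$\bar s\equiv-1$. Let $u^*(t):=(-1)^{\lfloor\omega t/\pi\rfloor}$ and
$\xi^{\rm f}:=x(1;u^*)$. By~(\ref{eq:endpoint}), every feasible $u$
satisfies $\int_0^1q\,(u-u^*)\,dt=0$. The integrand is nonpositive and $q$
has finitely many zeros, so $u=u^*$ almost everywhere. Thus $u^*$ is
optimal.

Suppose $r-1$ supports $u^*$ for some $r\in V$. Since $u^*=1$ on
$[0,\pi/\omega)$, we have $r\geq1$ there and, by continuity, at $\pi/\omega$
too. This contradicts~(\ref{eq:flip}). Hence PMP holds at $u^*$ only with
$p_0^*=0$.

\section{Conclusion}

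For single-input steering problems on $[0,1]$ with LTI dynamics and cost
integrand, normality of PMP was derived from a bound on the number of zeros
of abnormal switching functions. The normal multiplier is obtained by
solving one linear interpolation problem and adding a multiple of the
abnormal multiplier. Rolle's theorem supplies the bound when $A$ has real
spectrum, which proves the theorem of Tits, Absil and Tits. It also does so,
in any dimension, when the imaginary parts of the eigenvalues are smaller
than $\pi$ in absolute value. Normality can fail as soon as they reach
$\pi$.

\begin{thebibliography}{10}

\bibitem{ACFT}
P.-A. Absil, I.~Cojuhari, I.~Fiodorov, and A.L. Tits, ``Strong versions of
impulsive controllability and sampled observability,'' {\em Automatica},
vol.~169, 111865, 2024.

\bibitem{BW}
J.M. Borwein and H.~Wolkowicz, ``Regularizing the abstract convex program,''
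{\em J. Math. Anal. Appl.}, vol.~83, pp.~495--530, 1981.

\bibitem{FT}
H.~Frankowska and D.~Tonon, ``Inward pointing trajectories, normality of the
maximum principle and the non occurrence of the Lavrentieff phenomenon in
optimal control under state constraints,'' {\em J. Convex Anal.}, vol.~20,
2013.

\bibitem{KS}
S.~Karlin and W.J. Studden, {\em Tchebycheff Systems: With Applications in
Analysis and Statistics}. Interscience, 1966.

\bibitem{KN}
M.G. Kre\u{\i}n and A.A. Nudel'man, {\em The Markov Moment Problem and
Extremal Problems}, Transl. Math. Monographs, vol.~50. AMS, 1977.

\bibitem{Lib}
D.~Liberzon, {\em Calculus of Variations and Optimal Control Theory: A
Concise Introduction}. Princeton University Press, 2012.

\bibitem{Polya}
G.~P\'olya, ``On the mean-value theorem corresponding to a given linear
homogeneous differential equation,'' {\em Trans. Amer. Math. Soc.}, vol.~24,
pp.~312--324, 1922.

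\bibitem{PS}
G.~P\'olya and G.~Szeg\H{o}, {\em Problems and Theorems in Analysis II}.
Springer, 1976.

\bibitem{RV}
F.~Rampazzo and R.B. Vinter, ``A theorem on existence of neighbouring
trajectories satisfying a state constraint, with applications to optimal
control,'' {\em IMA J. Math. Control Inform.}, vol.~16, pp.~335--351, 1999.

\bibitem{TAT}
A.L. Tits, P.-A. Absil, and N.~Tits, ``Conditions for normality of
Pontryagin's maximum principle in the absence of state constraints,''
arXiv:2611.05743, 2026.

\end{thebibliography}

\end{document}
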